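# A DUAL SPLITTING METHOD FOR EQUILIBRIUM PROBLEMS WITHOUT STRONG MONOTONICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dual splitting (forward-backward) method for a finite-dimensional primal-dual system of equilibrium problems with continuous convex data and a continuous monotone perturbation mapping. Konnov proved its convergence for a strongly monotone bifunction and Lipschitz continuous constraints. We keep his iteration and give an adaptive stepsize rule which uses no problem constants and no linesearch. The primal and dual sequences then converge under strict monotonicity and without any Lipschitz condition, provided that the system and the primal subproblems are solvable. Under power growth and Hölder conditions, the best iterate attains, up to a logarithmic factor, the best worst-case rate that any stepsizes can give this iteration.

*2020 Mathematics Subject Classification.* 90C33, 47H05, 49M29, 65K15.

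*Key words and phrases.* Equilibrium problems, dual splitting method, strict monotonicity, paramonotonicity, adaptive stepsize.

## 1. Introduction

Let $X\subseteq R^n$ and $Y\subseteq R^m_+$ be nonempty closed convex sets. Let $\Phi:X\times X\to R$ satisfy $\Phi(x,x)=0$ for all $x\in X$, and let $H:X\to R^m$ and $G:Y\to R^m$ be given. We look for a pair $(x^*,y^*)\in X\times Y$ with

$$\Phi(x^*,x)+\langle y^*,H(x)-H(x^*)\rangle\ge0\quad\forall x\in X,\tag{1}$$

$$\langle G(y^*)-H(x^*),y-y^*\rangle\ge0\quad\forall y\in Y.\tag{2}$$

Throughout, the data are continuous, the functions $\Phi(x,\cdot)$ and $H_i$ are convex, and $G$ is monotone. If $Y=R^m_+$, these are optimality conditions for an equilibrium problem whose constraint $H(x)\le G(y^*)$ depends on the multipliers.

Konnov [1] applied the splitting method of Lions and Mercier [2] to the dual of this system. Given $y^k\in Y$ and $\gamma_k>0$, his method finds $x^k\in X$ and then $y^{k+1}\in Y$ from

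$$\Phi(x^k,x)+\langle y^k,H(x)-H(x^k)\rangle\ge0\quad\forall x\in X,\tag{3}$$

$$\langle G(y^{k+1})+\gamma_k^{-1}(y^{k+1}-y^k)-H(x^k),\,y-y^{k+1}\rangle\ge0\quad\forall y\in Y.\tag{4}$$

By [1, Theorem 3.1], $(x^k,y^k)$ converges to a solution if one exists, $\Phi$ is strongly monotone with modulus $\tau$, $H$ is Lipschitz continuous with constant $L_H$, and

$$0<\gamma'\le\gamma_k\le\gamma''<2\tau/L_H^2.\tag{5}$$

These hypotheses make the explicitly treated dual mapping $F:y^k\mapsto-H(x^k)$ co-coercive, as the theory of Gabay [3] and Tseng [4] requires.

There are several known ways to do without co-coercivity. The first is to change the iteration. The methods of [5]–[7] handle continuous monotone mappings with a correction or reflection step and a linesearch; here every trial point would cost another problem (3). The methods of [8, 9] have no linesearch, but they add averaging or reflection, and assume a locally Lipschitz explicit part and an implicit part that is a subdifferential.

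The second way is to restrict the problem to convex minimization. The unmodified iteration then converges with a linesearch [10], or with adaptive steps for locally Hölder gradients [11]. An adaptive dual version for locally strongly convex costs is given in [12].

The third way is to use square-summable steps. For general monotone mappings this yields convergence of averages only [13]. The iterates of the projection method converge if the whole cost mapping is paramonotone [14]. This covers constant $G$, but not an arbitrary monotone $G$.

We show that neither the iteration nor the class of mappings $G$ has to be changed. With the stepsize rule of Section 3, the full conclusion of Konnov's theorem holds for strictly monotone $\Phi$ and continuous $H$, provided that the system and the subproblems (3) are solvable. Each iteration still solves (3) once and (4) once. In fact, Theorem 3.1 requires only a strict inequality at the solutions and locally bounded, nonempty solution sets in (3). Hence $F$ may be set-valued and non-monotone elsewhere. As a by-product, the forward-backward method in $R^m$ with this rule finds a zero, if one exists, of the sum of a continuous paramonotone mapping and a maximal monotone mapping (Corollary 3.1). To our knowledge, both results are new.

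Section 4 gives best-iterate rates under growth conditions, and a lower bound for iteration (3), (4) which matches them up to a logarithmic factor. It also shows that no stepsize sequence fixed in advance works for all strictly monotone problems. Sections 5 and 6 contain applications.

## 2. Dual Variational Inequality

The bifunction $\Phi$ is *monotone* if $\Phi(x,x')+\Phi(x',x)\le0$ for all $x,x'\in X$. It is *strictly monotone* if this sum is negative for $x\ne x'$, and *strongly monotone* with modulus $\tau>0$ if the sum is at most $-\tau\|x-x'\|^2$. A single-valued monotone mapping $Q$ is *paramonotone* if $\langle Q(y)-Q(y'),y-y'\rangle=0$ implies $Q(y)=Q(y')$.

For $y\in Y$, put

$$\Phi_y(x,x')=\Phi(x,x')+\langle y,H(x')-H(x)\rangle,$$

$$X(y)=\{x\in X\mid\Phi_y(x,x')\ge0\ \ \forall x'\in X\},\qquad F(y)=\{-H(x)\mid x\in X(y)\}.$$

Note that $\Phi_y(x,x')+\Phi_y(x',x)=\Phi(x,x')+\Phi(x',x)$. We use the following assumptions.

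**(A1)** *$X\subseteq R^n$ and $Y\subseteq R^m_+$ are nonempty, closed and convex.*

**(A2)** *$\Phi$ and $H$ are continuous, $\Phi(x,x)=0$, and all the functions $\Phi(x,\cdot)$ and $H_i$ are convex.*

**(A3)** *$G:Y\to R^m$ is continuous and monotone.*

**(A4)** *$X(y)\neq\emptyset$ for every $y\in Y$, and $X(\cdot)$ maps bounded subsets of $Y$ into bounded sets.*

**(A5)** *System (1), (2) is solvable, and each solution $(x^*,y^*)$ satisfies*

$$\Phi_{y^*}(x,x^*)<0\quad\forall x\in X\setminus\{x^*\}.$$

By the Ky Fan inequality, (A4) follows from (A1) and (A2) if $X$ is compact. For strictly monotone $\Phi$, (A4) and (A5) say only that the method is defined and that a solution exists.

**Proposition 2.1.** *Let (A1) and (A2) hold, and let $X(y)\ne\emptyset$ for all $y\in Y$. Suppose that either*

*(a) $\Phi$ is strictly monotone, or*

*(b) $\Phi$ is monotone and every $\Phi(x,\cdot)$ is strictly convex.*

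*Then $X(\cdot)$ is single-valued and continuous on $Y$, and (A4) holds. If system (1), (2) is solvable, then (A5) holds too.*

*Proof.* Take $y\in Y$, $\tilde x\in X(y)$ and $x\in X\setminus\{\tilde x\}$. We have $\Phi_y(x,\tilde x)\le-\Phi_y(\tilde x,x)\le0$. In case (a) the first inequality is strict. In case (b) the second is strict, because $\tilde x$ minimizes the strictly convex function $\Phi_y(\tilde x,\cdot)$. Thus

$$\Phi_y(x,\tilde x)<0\quad\forall x\in X\setminus\{\tilde x\}.\tag{6}$$

This gives $X(y)=\{\tilde x\}$ and the assertion about (A5).

Suppose that $y^s\to y$, $x^s=X(y^s)$ and $\|x^s-\tilde x\|\ge\delta>0$. Let $v^s$ be the point of $[\tilde x,x^s]$ at distance $\delta$ from $\tilde x$. We may assume $v^s\to v$. Put $x=(\tilde x+v)/2\ne\tilde x$.

Monotonicity gives $\Phi_{y^s}(x,x^s)\le0$, and (6) gives $\Phi_{y^s}(x,\tilde x)<0$ for large $s$. By convexity, $\Phi_{y^s}(x,v^s)\le0$ for large $s$, so $\Phi_y(x,v)\le0$. Then

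$$0=\Phi_y(x,x)\le\tfrac12\Phi_y(x,\tilde x)+\tfrac12\Phi_y(x,v)<0,$$

a contradiction. Hence $X(\cdot)$ is continuous on the closed set $Y$, and (A4) follows. □

Under the hypotheses of [1, Theorem 3.1], the sets $X(y)$ are nonempty by [1, Proposition 2.3], so (A1)–(A5) hold. On the other hand, (A1)–(A5) do not imply monotonicity of $\Phi$. For example, take $X=[-1,1]$, $Y=R_+$, $G=0$, $H(x)=x$ and $\Phi(x,x')=(\psi(x)-1)(x'-x)$, where $\psi$ is any continuous function with $x\psi(x)>0$ for $x\ne0$. The only solution is $(0,1)$, and $\Phi_1(x,0)=-x\psi(x)$.

Let $\tilde G=G+N_Y$, where $N_Y$ is the normal cone mapping of $Y$. Under (A1) and (A3), $\tilde G$ is maximal monotone [15, Theorem 3]. In particular, its graph is closed and (4) has a unique solution. The *dual variational inequality* is the inclusion

$$0\in F(y)+\tilde G(y).\tag{7}$$

Denote its solution set by $Y^*$. By definition, $Y^*$ consists of the second components of the solutions of (1), (2). The next statement replaces co-coercivity; its proof adapts that of [1, Proposition 2.2].

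**Proposition 2.2.** *Let (A1)–(A5) hold.*

*(i) $X(\cdot)$ and $F$ have closed graphs and are bounded on bounded subsets of $Y$.*

*(ii) $Y^*$ is nonempty and closed, and there is a point $x^*$ such that $X(z)=\{x^*\}$ and $F(z)=\{f^*\}$ for all $z\in Y^*$, where $f^*=-H(x^*)$.*

*(iii) If $z\in Y^*$, $y\in Y$, $x\in X(y)$ and $f=-H(x)$, then*

$$\langle f-f^*,y-z\rangle\ge-\Phi_z(x,x^*).\tag{8}$$

*In particular, $\langle f-f^*,y-z\rangle>0$ whenever $f\ne f^*$.*

*Proof.* Assertion (i) follows from (A4) and the continuity of $\Phi$ and $H$.

Let $(x^*,z)$ be any solution and $f^*=-H(x^*)$. For $x\in X(y)$ we have

$$0\le\Phi_y(x,x^*)=\Phi_z(x,x^*)+\langle f-f^*,y-z\rangle,$$

which is (8). Taking $y=z$ and using (A5), we obtain $X(z)=\{x^*\}$.

If $(x,y)$ is also a solution, then adding the two inequalities (2) gives

$$\langle f-f^*,y-z\rangle\le-\langle G(y)-G(z),y-z\rangle\le0.$$

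So $x=x^*$ by (8) and (A5). Hence $Y^*=\{z\in Y\mid f^*\in F(z),\ -f^*\in\tilde G(z)\}$, and this set is closed. The last assertion of (iii) follows from (8) and (A5). □

## 3. Dual Splitting Method

In this section (A1)–(A5) hold, $y^0\in Y$, and $x^k$ is an arbitrary element of $X(y^k)$. For sequences generated by (3), (4) and for $z\in Y^*$, we write

$$f^k=-H(x^k),\qquad w^k=(y^k-y^{k+1})/\gamma_k,\qquad\rho_k=\operatorname{dist}(y^k,Y^*),$$

$$g_k(z)=\langle f^k-f^*,y^k-z\rangle\ge0,\qquad e_k=2\langle f^k-f^*,w^k\rangle-\tfrac12\|w^k\|^2.$$

Then (4) reads $w^k-f^k\in\tilde G(y^{k+1})$. The Cauchy–Schwarz inequality gives

$$e_k\le2\|f^k-f^*\|^2,\qquad\text{and}\qquad e_k\le0\ \text{ if }\ \|f^k-f^*\|\le\|w^k\|/4.\tag{9}$$

As Lemma 3.1 will show, only the terms $\gamma_k^2e_k$ can move the iterates away from a solution. They involve the unknown vector $f^*$, but its contribution telescopes while the stepsize stays constant. We therefore sum the computable part of these terms, and halve the stepsize whenever the sum might exceed a threshold.

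**Algorithm 1.** Choose $y^0\in Y$ and any $\lambda>0$, $\mu>0$. Put

$$h_j=2^{1-j}\lambda,\qquad\mu_j=\frac{j}{j+1}\,\mu,\qquad\sigma_0=0,\qquad j_{-1}=1.$$

At iteration $k=0,1,\dots$, find $x^k$ from (3). Let $j_k$ be the least integer $j\ge j_{k-1}$ such that

$$\sigma_k+2h_j^2\|f^k\|^2\le\mu_j.\tag{10}$$

Set $\gamma_k=h_{j_k}$, find $y^{k+1}$ from (4), and set

$$\sigma_{k+1}=\sigma_k+2\gamma_k\langle f^k,y^k-y^{k+1}\rangle-\tfrac12\|y^k-y^{k+1}\|^2.\tag{11}$$

Test (10) compares numbers that are already known, so no trial points are computed. Controlling the stepsize by a running sum is the idea of AdaGrad [16]; a rule of that kind is used for unconstrained co-coercive games in [17]. Reducing the stepsize after a failed test, without a linesearch, appears for optimization in [18]. The new elements here are the signed sum (11) and its analysis.

The first three lemmas do not depend on the stepsize rule. The first is the standard forward-backward estimate.

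**Lemma 3.1.** *For all $z\in Y^*$ and all $k$,*

$$\|y^{k+1}-z\|^2\le\|y^k-z\|^2-2\gamma_kg_k(z)-\tfrac12\gamma_k^2\|w^k\|^2+\gamma_k^2e_k.\tag{12}$$

*Proof.* Since $w^k-f^k\in\tilde G(y^{k+1})$ and $-f^*\in\tilde G(z)$, monotonicity gives

$$\langle w^k,y^{k+1}-z\rangle\ge\langle f^k-f^*,y^{k+1}-z\rangle=g_k(z)-\gamma_k\langle f^k-f^*,w^k\rangle.$$

Substitute this into $\|y^k-z\|^2=\|y^{k+1}-z\|^2+2\gamma_k\langle w^k,y^{k+1}-z\rangle+\gamma_k^2\|w^k\|^2$. □

**Lemma 3.2.** *Let $\{y^k\}$ and $Z\subseteq Y^*$ be bounded, and let $\varepsilon>0$. Then there is $K\ge0$ such that $e_k\le2Kg_k(z)$ whenever $z\in Z$ and $\|w^k\|\ge\varepsilon$.*

*Proof.* Consider the triples $(y,f,z)$ in which $y$ lies in the closure of $\{y^k\}$, $z$ lies in the closure of $Z$, $f\in F(y)$, and $\|f-f^*\|\ge\varepsilon/4$. By Proposition 2.2, they form a compact set on which $\langle f-f^*,y-z\rangle>0$. Hence $\|f-f^*\|^2\le K\langle f-f^*,y-z\rangle$ on this set for some $K\ge0$.

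If $\|f^k-f^*\|\ge\varepsilon/4$, the claim now follows from the first part of (9). Otherwise it follows from the second part. □

**Lemma 3.3.** *Let $\{y^k\}$ and $\{\gamma_k\}$ be bounded, and let one of the following hold:*

*(a) $w^k\to0$;*

*(b) $\gamma_k\to0$ and $\liminf_k\|w^k\|=0$;*

*(c) $\gamma_k\to0$ and $\sum_k\gamma_k^2=\infty$.*

*Then $\rho_k\to0$ and $x^k\to x^*$.*

*Proof.* Fix $\delta>0$. There is $\varepsilon>0$ such that

$$\|w^k\|<\varepsilon\ \Longrightarrow\ \rho_{k+1}<\delta.\tag{13}$$

Indeed, otherwise there are indices $k_s$ with $w^{k_s}\to0$ and $\rho_{k_s+1}\ge\delta$. Passing to a subsequence, we have $y^{k_s}\to\bar y$ and $f^{k_s}\to\bar f\in F(\bar y)$. Then $y^{k_s+1}\to\bar y$, and $-\bar f\in\tilde G(\bar y)$ because $\tilde G$ has a closed graph. Thus $\bar y\in Y^*$, a contradiction. In case (a), (13) gives $\limsup\rho_k\le\delta$.

Now let $\gamma_k\to0$. Choose $z^k\in Y^*$ nearest to $y^k$, and apply Lemma 3.2 to the bounded set $Z=\{z^k\}$. For all large $k$ we have $K\gamma_k\le1$, and then (12) with $z=z^k$ yields

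$$\|w^k\|\ge\varepsilon\ \Longrightarrow\ \rho_{k+1}^2\le\rho_k^2-\tfrac12\gamma_k^2\varepsilon^2.\tag{14}$$

The inequality $\|w^k\|<\varepsilon$ holds infinitely often, by assumption in case (b) and by (14) in case (c). So $\rho_{k+1}<\delta$ infinitely often. Moreover, (13) and (14) give $\rho_{k+1}\le\max\{\rho_k,\delta\}$ for all large $k$. Again $\limsup\rho_k\le\delta$.

Since $\delta$ was arbitrary, $\rho_k\to0$. Finally, $\{(x^k,y^k)\}$ is bounded, and each of its limit points $(\bar x,\bar y)$ satisfies $\bar y\in Y^*$ and $\bar x\in X(\bar y)=\{x^*\}$. □

We now turn to the rule (10), (11).

**Lemma 3.4.** *Algorithm 1 is well defined, and $\sigma_{k+1}\le\mu_{j_k}<\mu$ for all $k$. For $z\in Y^*$, the numbers*

$$W_k(z)=\big(\|y^k-z-\gamma_kf^*\|^2+\mu-\sigma_k\big)^{1/2}+\gamma_k\|f^*\|$$

*are nonincreasing in $k$. With $D=\|y^0-z\|+\sqrt\mu+2\lambda\|f^*\|$, we have*

$$\|y^k-z\|\le D,\qquad\sum_{k=0}^\infty\Big(2\gamma_kg_k(z)+\tfrac12\gamma_k^2\|w^k\|^2\Big)\le D^2.\tag{15}$$

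*Proof.* If $\sigma_k<\mu$, then (10) holds for all large $j$, so $j_k$ exists. Since $2\langle a,d\rangle-\frac12\|d\|^2\le2\|a\|^2$ for all vectors $a,d$, we get

$$\sigma_{k+1}\le\sigma_k+2\gamma_k^2\|f^k\|^2\le\mu_{j_k}<\mu.$$

The first assertion follows by induction. Clearly, $\gamma_{k+1}\le\gamma_k\le\lambda$.

Formula (11) can be written as

$$\sigma_{k+1}-\sigma_k=\gamma_k^2e_k+2\gamma_k\langle f^*,y^k-y^{k+1}\rangle.\tag{16}$$

Let $t_k\ge0$ be the $k$th term of the series in (15). By (12) and (16),

$$\begin{aligned}&\|y^{k+1}-z-\gamma_kf^*\|^2-\|y^k-z-\gamma_kf^*\|^2\\&\quad=\|y^{k+1}-z\|^2-\|y^k-z\|^2+2\gamma_k\langle f^*,y^k-y^{k+1}\rangle\le\sigma_{k+1}-\sigma_k-t_k.\end{aligned}$$

This says that $V^2\le U^2-t_k$, where

$$U=W_k(z)-\gamma_k\|f^*\|,\qquad V=\big(\|y^{k+1}-z-\gamma_kf^*\|^2+\mu-\sigma_{k+1}\big)^{1/2}.$$

The triangle inequality in $R^{m+1}$ gives

$$W_{k+1}(z)\le V+(\gamma_k-\gamma_{k+1})\|f^*\|+\gamma_{k+1}\|f^*\|=V+\gamma_k\|f^*\|.$$

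Squaring and using $V\le U$ in the cross term, we obtain $W_{k+1}(z)^2\le W_k(z)^2-t_k$. Since $\|y^k-z\|\le W_k(z)$ and $W_0(z)\le D$, (15) follows. □

By (15) and Proposition 2.2, the sequence $\{f^k\}$ is bounded. The next lemma tells when the halving stops.

**Lemma 3.5.** *Let $z$ and $D$ be as in Lemma 3.4, and let $M$ be an upper bound for $\|f^*\|$ and all $\|f^k\|$. Suppose that $K\ge0$ and an integer $j\ge1$ satisfy*

$$j(j+1)\,h_j\,\big(KD^2+4MD+2\lambda M^2\big)\le\mu.\tag{17}$$

*If $e_i\le2Kg_i(z)$ for every $i<N$ with $j_i=j$, then $j_N\le j$.*

*Proof.* Suppose $j_N>j$. Let $l\le N$ be the first index with $j_l>j$, and let $k\le l$ be the first nonnegative index with $j_k\ge j$. Then $j_i=j$ for $k\le i<l$; this range may be empty.

We have $\sigma_k\le\mu_{j-1}$: this is trivial for $k=0$ and follows from Lemma 3.4 for $k>0$. Since $j_{l-1}\le j<j_l$, the integer $j$ fails test (10) at iteration $l$. Hence $\sigma_l+2h_j^2M^2>\mu_j$. Summing (16) and using (15), we find

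$$\begin{aligned}\frac{\mu}{j(j+1)}=\mu_j-\mu_{j-1}&<\sigma_l-\sigma_k+2h_j^2M^2\\&=h_j^2\sum_{i=k}^{l-1}e_i+2h_j\langle f^*,y^k-y^l\rangle+2h_j^2M^2\\&\le h_jK\sum_{i=k}^{l-1}2\gamma_ig_i(z)+4h_jMD+2h_j\lambda M^2\\&\le h_j\big(KD^2+4MD+2\lambda M^2\big).\end{aligned}$$

This contradicts (17). □

**Theorem 3.1.** *Let (A1)–(A5) hold. Then, for all $y^0\in Y$, $\lambda>0$ and $\mu>0$, every sequence $\{(x^k,y^k)\}$ generated by Algorithm 1 converges to a solution of system (1), (2).*

*In particular, this is true if (A1)–(A3) hold, $\Phi$ is strictly monotone, $X(y)\ne\emptyset$ for all $y\in Y$, and the system is solvable.*

*Proof.* By Lemma 3.4, $\{y^k\}$ is bounded. If $\{j_k\}$ is bounded, then $\gamma_k$ is eventually constant, and $w^k\to0$ by (15).

Otherwise $j_k\to\infty$ and $\gamma_k\to0$. We claim that then $\liminf\|w^k\|=0$. Suppose that $\|w^k\|\ge\varepsilon>0$ for all $k\ge k_0$. Fix $z\in Y^*$ and take $K$ from Lemma 3.2 with $Z=\{z\}$. Since $j(j+1)h_j\to0$, some $j>j_{k_0}$ satisfies (17). Every $i$ with $j_i=j$ exceeds $k_0$, so it satisfies $e_i\le2Kg_i(z)$. Lemma 3.5 now gives $j_N\le j$ for all $N$, a contradiction.

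In both cases Lemma 3.3 applies. Thus $x^k\to x^*$, and all limit points of $\{y^k\}$ lie in $Y^*$.

We finish with a variant of Opial's argument [19]. Let $z',z''$ be limit points of $\{y^k\}$. The sequences $\{\gamma_k\}$, $\{W_k(z')\}$ and $\{W_k(z'')\}$ converge. Hence so does

$$\begin{aligned}&\big(W_k(z')-\gamma_k\|f^*\|\big)^2-\big(W_k(z'')-\gamma_k\|f^*\|\big)^2\\&\qquad=2\langle y^k-\gamma_kf^*,z''-z'\rangle+\|z'\|^2-\|z''\|^2.\end{aligned}$$

Therefore $\langle y^k,z''-z'\rangle$ has a limit, which equals both $\langle z',z''-z'\rangle$ and $\langle z'',z''-z'\rangle$. So $z'=z''$, and $\{y^k\}$ converges to a point $y^*\in Y^*$. By Proposition 2.2, $(x^*,y^*)$ solves (1), (2). The last assertion follows from Proposition 2.1. □

**Corollary 3.1.** *Let $Y\subseteq R^m$ be closed and convex, let $F:Y\to R^m$ be continuous and paramonotone, and let $T$ be maximal monotone with domain in $Y$. Suppose that $F+T$ has a zero. If $y^0\in Y$ and*

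$$y^{k+1}=(I+\gamma_kT)^{-1}\big(y^k-\gamma_kF(y^k)\big),$$

*where $\gamma_k$ is chosen by (10), (11) with $f^k=F(y^k)$, then $\{y^k\}$ converges to a zero of $F+T$.*

*Proof.* The arguments concerning $\{y^k\}$ used only the maximal monotonicity of $\tilde G$ and the properties of $F$ and $Y^*$ in Proposition 2.2. We check these properties with $T$ in place of $\tilde G$.

The mapping $F$ has a closed graph and is bounded on bounded sets, and the set $Y^*$ of zeros is closed. For $z,z'\in Y^*$, monotonicity of $T$ gives $\langle F(z)-F(z'),z-z'\rangle\le0$. By paramonotonicity, $F$ takes a single value $f^*$ on $Y^*$, and $\langle F(y)-f^*,y-z\rangle>0$ whenever $z\in Y^*$ and $F(y)\ne f^*$. □

If $Y$ is bounded, Lemma 3.3(c) gives a weaker conclusion for steps fixed in advance.

**Corollary 3.2.** *Let (A1)–(A5) hold and let $Y$ be bounded. If $\gamma_k\to0$ and $\sum_k\gamma_k^2=\infty$, then method (3), (4) satisfies $x^k\to x^*$ and $\operatorname{dist}(y^k,Y^*)\to0$.*

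This condition is the opposite of the square summability used in [13, 14], and it cannot be omitted. Here and below, let $J$ be the rotation of $R^2$ through $\pi/2$, let $a=(1,1)$, and let $B\subset R^2_+$ be the closed unit disc centered at $a$. Take $X=R$, $\Phi(x,x')=x(x'-x)$, $H=0$, $Y=B$ and $G(y)=J(y-a)$. Then $Y^*=\{a\}$ and

$$\|y^{k+1}-a\|^2=\|y^k-a\|^2/(1+\gamma_k^2).$$

For $y^0\ne a$, convergence to $a$ therefore requires $\sum_k\gamma_k^2=\infty$.

## 4. Rate of Convergence and Sharpness

We add a quantitative version of (A5). Algorithm 1 does not use its constants.

**(A6)** *For some solution $(x^*,y^*)$ and some $p\ge2$, $\nu\in(0,1]$, $\tau>0$, $L>0$,*

$$\Phi_{y^*}(x,x^*)\le-\tau\|x-x^*\|^p,\qquad\|H(x)-H(x^*)\|\le L\|x-x^*\|^\nu\qquad\forall x\in X.$$

Since $\Phi_{y^*}(x,x^*)\le\Phi(x,x^*)+\Phi(x^*,x)$, the hypotheses of [1] imply (A6) with $p=2$ and $\nu=1$. Put $q=p/\nu\ge2$ and

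$$r_k=\max\{\|w^k\|,\ L\|x^k-x^*\|^\nu\}.$$

Here $w^k$ is a residual for (2), since $H(x^k)+w^k\in\tilde G(y^{k+1})$.

**Theorem 4.1.** *Let (A1)–(A6) hold, and apply Algorithm 1. There is a constant $C$, depending only on $p,\nu,\tau,L,\lambda,\mu,\|y^0-y^*\|$ and $\|H(x^*)\|$, with the following properties.*

*(i) For every $\varepsilon\in(0,1/2]$, we have $r_k\le\varepsilon$ for some $k\le C\varepsilon^{-2(q-1)}\ln^4(1/\varepsilon)$. Consequently,*

$$\min_{k\le N}\|x^k-x^*\|=O\Big(\big(N^{-1}\ln^4N\big)^{\frac1{2(p-\nu)}}\Big).\tag{18}$$

*(ii) If $p=2$ and $\nu=1$, then $\gamma_k$ is eventually constant and $\sum_kr_k^2\le C$.*

*Proof.* Put $\beta=\tau/L^q$, $s_k=L\|x^k-x^*\|^\nu$ and $g_k=g_k(y^*)$. Define $D$ with $z=y^*$. By (8) and (A6),

$$\|f^k-f^*\|\le s_k,\qquad g_k\ge\beta s_k^q.\tag{19}$$

Since $g_k\le D\|f^k-f^*\|$, we may take $M=\|f^*\|+(D/\beta)^{1/(q-1)}$ in Lemma 3.5. Below, the positive constants $c_i$ depend only on the quantities listed in the theorem.

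(i) Suppose that $r_i>\varepsilon$ for all $i<N$, and put $K=\beta^{-1}(4/\varepsilon)^{q-2}$. Let $i<N$. If $s_i\ge\varepsilon/4$, then (9) and (19) give $e_i\le2s_i^2\le2Kg_i$. If $s_i<\varepsilon/4$, then $\|w^i\|>\varepsilon$, and so $e_i\le0$ by (9).

Let $j$ be the least positive integer satisfying (17). Lemma 3.5 shows that $\gamma_i\ge h_j$ for all $i\le N$. Hence (15) and (19) imply

$$N\min\{2\beta h_j\varepsilon^q,\ \tfrac12h_j^2\varepsilon^2\}\le D^2.\tag{20}$$

It remains to estimate $h_j$. Put $\ell=\ln(1/\varepsilon)\ge\ln2$ and $Q=KD^2+4MD+2\lambda M^2$, so that $Q\le c_1\varepsilon^{2-q}$. Since $i(i+1)h_i\le c_22^{-i/2}$ for all $i\ge1$, we have $j\le c_3\ell$. If $j>1$, then $j-1$ violates (17), and therefore $2j^2h_jQ>\mu$. Thus

$$h_j\ge\min\{\lambda,\ \mu/(2j^2Q)\}\ge c_4\,\varepsilon^{q-2}\ell^{-2}.$$

Substituting into (20) gives $N\le C\varepsilon^{-2(q-1)}\ell^4$. Estimate (18) follows on taking $\varepsilon$ to be a sufficiently large constant multiple of $(N^{-1}\ln^4N)^{1/(2q-2)}$.

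(ii) Now $e_i\le2s_i^2\le2g_i/\beta$ for every $i$. Let $j$ be the least positive integer satisfying (17) with $K=1/\beta$. By Lemma 3.5, $j_k\le j$ for all $k$, so $\gamma_k$ is eventually constant. By (15) and (19), $\sum_k\big(2\beta h_js_k^2+\frac12h_j^2\|w^k\|^2\big)\le D^2$. □

The exponent in (18) cannot be improved uniformly over this class, even if the stepsizes are chosen with full knowledge of the problem.

**Theorem 4.2.** *Let $p\ge2$, $\nu\in(0,1]$ and $N\ge1$. There are a problem satisfying (A1)–(A6) with $n=m=2$, $\tau=L=1$ and $H(x^*)=0$, and a point $y^0$ with $\|y^0-y^*\|=1$, such that method (3), (4) with any positive stepsizes satisfies*

$$\min_{k\le N}\|x^k-x^*\|\ge2^{-1/2}(2N)^{-\frac1{2(p-\nu)}}.$$

*Proof.* Define $\delta$ by $\delta^{p-\nu}=(2N)^{-1/2}$, and let $S$ be a rotation through an angle $\theta$ with $\cos\theta=\delta^{p-\nu}$. Take $X=\{x\in R^2\mid\|x\|\le\delta\}$, $Y=B$, $G=0$, and

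$$H(x)=\delta^{\nu-1}x,\qquad\Phi(x,x')=\langle\delta^{\nu-2}Sx-\delta^{\nu-1}a,\ x'-x\rangle.$$

Then $\Phi$ is strictly monotone, $X(y)=\{-\delta S^{-1}(y-a)\}$, and $(0,a)$ is a solution. So (A1)–(A5) hold by Proposition 2.1. Assumption (A6) holds because, for $x\in X$,

$$\Phi_a(x,0)=-\delta^{p-2}\|x\|^2\le-\|x\|^p,\qquad\|H(x)\|\le\|x\|^\nu.$$

Put $v^k=y^k-a$ and let $\|v^0\|=1$. The vector $v^{k+1}$ is the projection of $v^k-tS^{-1}v^k$ onto the unit disc centered at the origin, where $t=\gamma_k\delta^\nu$. For every $t$,

$$\|v^k-tS^{-1}v^k\|^2=(1-2t\cos\theta+t^2)\|v^k\|^2\ge\Big(1-\frac1{2N}\Big)\|v^k\|^2.$$

Since $\|v^k\|\le1$, the same lower bound holds for $\|v^{k+1}\|^2$. Hence $\|v^k\|^2\ge1/2$ for $k\le N$, and the claim follows from $\|x^k\|=\delta\|v^k\|$. □

We do not know whether the logarithmic factor in (18) can be removed when $q>2$.

Finally, we show that the features of Theorem 3.1 are needed: the stepsizes must be allowed to vanish, they must depend on the problem, and strict monotonicity cannot be replaced by monotonicity.

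**Proposition 4.1.** *Consider method (3), (4) on solvable problems satisfying (A1)–(A4).*

*(i) There is a problem with strictly monotone $\Phi$ on which the method fails to converge to a solution whenever $y^0\notin Y^*$ and $\inf_k\gamma_k>0$.*

*(ii) There is a problem with monotone $\Phi$ on which it fails for all $y^0\notin Y^*$ and all positive stepsizes.*

*(iii) For every positive sequence $\{\gamma_k\}$, there are a problem with strictly monotone $\Phi$ and a point $y^0$ for which $\|y^k\|\to\infty$.*

*Proof.* (i) Take $X=R^2$, $Y=B$, $G=0$, $H(x)=x$ and

$$\Phi(x,x')=\langle Jx+\|x\|^2x-a,\ x'-x\rangle.$$

The mapping $x\mapsto Jx+\|x\|^2x$ is continuous, strictly monotone and coercive, hence bijective. So Proposition 2.1 applies, and the only solution is $(0,a)$. With $v^k=y^k-a=-Jx^k-\|x^k\|^2x^k$, we have

$$\|v^k\|^2=\|x^k\|^2\big(1+\|x^k\|^4\big),\qquad\|v^{k+1}\|^2=\min\big\{1,\ \|x^k\|^2\big(1+(\gamma_k-\|x^k\|^2)^2\big)\big\}.$$

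Thus $v^k\ne0$ for all $k$. Since $\|x^k\|\le\|v^k\|\le1$, we also have $\|v^{k+1}\|\ge\|v^k\|$ whenever $2\|v^k\|^2\le\gamma_k$. This excludes $v^k\to0$.

(ii) Delete the term $\|x\|^2x$ in the previous example. Then $Y^*=\{a\}$ and $\|v^{k+1}\|^2=\min\{1,(1+\gamma_k^2)\|v^k\|^2\}\ge\|v^k\|^2$.

(iii) Choose a positive, continuous, nondecreasing function $\omega$ on $R_+$ with $\omega(2^k)\ge2/\gamma_k$ for all $k$. Then $\psi(t)=t\,\omega(|t|)$ is an odd increasing homeomorphism of $R$. Take $X=R$, $Y=R^2_+$, $G=0$,

$$H(x)=(-x,x),\qquad\Phi(x,x')=\psi^{-1}(x)(x'-x).$$

Here $X(y)=\{\psi(y_1-y_2)\}$, and $x=0$, $y=0$ is a solution. If $y^k=(t,0)$ with $t\ge2^k$, then $\gamma_k\psi(t)\ge2t$, so $y^{k+1}=(0,\gamma_k\psi(t))$. The case $y^k=(0,t)$ is symmetric. Starting from $y^0=(1,0)$, we obtain $\|y^k\|\ge2^k$. □

## 5. Application to Inverse Optimization Problems

Let $\varphi:X\to R$ be continuous and convex, and take $\Phi(x,x')=\varphi(x')-\varphi(x)$. Then $X(y)$ is the set of minimizers over $X$ of the Lagrangian $\Lambda(x,y)=\varphi(x)+\langle y,H(x)\rangle$. If $Y=R^m_+$, every solution of (1), (2) solves the inverse optimization problem

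$$\min\{\varphi(x)\mid x\in X,\ H(x)\le G(y^*)\};$$

see [1, Proposition 2.1]. Since $\Phi_{y^*}(x,x^*)=\Lambda(x^*,y^*)-\Lambda(x,y^*)$, the inequality in (A5) says exactly that $\Lambda(\cdot,y^*)$ has a unique minimizer. Theorem 3.1 and Proposition 2.1 thus give the following.

**Corollary 5.1.** *For this $\Phi$, let (A1)–(A3) hold and let system (1), (2) be solvable. Suppose that either*

*(a) $\varphi$ is strictly convex and $\Lambda(\cdot,y)$ attains its minimum on $X$ for every $y\in Y$, or*

*(b) $X$ is compact and $\Lambda(\cdot,y^*)$ has a unique minimizer on $X$ for every $y^*\in Y^*$.*

*Then Algorithm 1 converges to a solution of (1), (2).*

The corresponding result in [1, Section 4] requires a strongly convex $\varphi$ and a Lipschitz continuous $H$. In case (b), the dual function may even be nondifferentiable outside $Y^*$, and $G$ need not be a gradient.

## 6. Application to Economic Equilibrium Problems

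Consider the Cassel–Wald type model of [1, Section 6] with outputs equal to activities, and add capacity bounds $X=\{x\in R^n\mid0\le x\le\bar x\}$, where $\bar x\ge0$. Let $c(x)$ be the commodity prices, $A$ the matrix of factor requirements, and $b(y)$ the factor supply at shadow prices $y\in Y=R^m_+$. The equilibrium conditions are (1), (2) with

$$\Phi(x,x')=\langle c(x),x-x'\rangle,\qquad H(x)=Ax,\qquad G=b.$$

Since $X$ is compact, all the sets $X(y)$ are nonempty when $c$ is continuous, and Theorem 3.1 applies.

**Corollary 6.1.** *Let $c$ and $b$ be continuous, let $-c$ be strictly monotone on $X$, and let $b$ be monotone. If an equilibrium exists, then the activities and shadow prices generated by Algorithm 1 converge to an equilibrium.*

Neither $c$ nor $b$ has to be integrable, and the equilibrium shadow prices need not be unique. The stepsize is computed from the observed factor demands $Ax^k$ and price changes alone.
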